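# Simultaneous Coverage of Decision-dependent Wasserstein Ambiguity Sets under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a decision-dependent Wasserstein ball must be to contain the true output distribution of every planning decision at once. Such coverage yields an out-of-sample guarantee for a plan chosen from the data. For scalar outputs we characterize all valid radius functions up to universal constants, at every sample size and every sufficiently high confidence level, assuming only finite means. A radius is valid if and only if it is a simultaneous confidence band for the *mean* output and dominates the expected Wasserstein error of each plan taken alone. For $k$-dimensional outputs the same holds with a factor $k$ on the first term and at most a logarithm on the second. In wind farm planning, a linear radius built from site variances is valid under any dependence between sites, and no valid monotone radius improves on it by more than a square-root logarithmic factor. The covariance-based radius must instead be inflated by the square root of the largest attainable smoothing effect.

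## 1. Introduction

Wind farms at different locations rarely fluctuate together, so spreading capacity across sites steadies total generation. The distribution that a system operator faces therefore depends on the capacity plan. It must also be learned from short records, often with many candidate sites.

Chen et al. (2025) address both difficulties with distributionally robust optimization. For each plan they place a Wasserstein ball around the empirical distribution of a scalar output, such as total generation or a line flow. The radius is proportional to the sample standard deviation of that output. Assuming log-concave and bounded wind resources and output proportional to capacity, they show that the ball of a *fixed* plan contains the true distribution with high probability. They leave multi-dimensional outputs for future work.

The implemented plan, however, is selected with the same data, and optimization favors plans whose errors look advantageous. Coverage for each fixed plan says nothing about that plan, as Fang et al. (2026, Remark 2) observe for another decision-dependent ambiguity set. A single ball for the whole resource vector avoids the problem, but its radius suffers from the curse of dimensionality (Fournier and Guillin 2015, Mohajerin Esfahani and Kuhn 2018). Smaller radii can certify a prescribed family of losses (Gao 2023), but the resulting ball need not contain the true distribution. We ask which radius functions cover all plans simultaneously.

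Two lines of work give partial answers. For linear outputs, the question concerns max-sliced and projected Wasserstein distances (Niles-Weed and Rigollet 2022, Bartl and Mendelson 2025). Boedihardjo (2024) gives bounds in expectation that match up to a logarithm or a slightly higher moment. Bartl and Mendelson (2026) treat general sets of directions for Gaussian and related vectors, with an additional polylogarithmic term. The second line concerns compositions with Lipschitz functions (Maurer 2016, Golowich et al. 2018). Closest to our work is the chain rule of Chu and Raginsky (2023). For outputs in a common bounded set, it leads to an expectation bound by a Rademacher complexity plus the worst-case rate on that set. Our theorem needs no boundedness or tail condition, charges each plan only its own error, compares entire tails, and has a converse.

Our contributions are as follows.

1. We characterize the valid radius functions for scalar outputs. The distribution, the set of plans, and the dependence of output on the plan are arbitrary. The whole cost of selecting a plan from data is already visible in the sample means.
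2. We extend the result to multi-dimensional outputs. The single-plan term is optimal up to a logarithm for every distribution, and the logarithm disappears for power rates slower than $N^{-1/2}$.
3. For log-concave outputs, we show that Wasserstein coverage is equivalent to coverage of the means alone. Sample standard deviations can replace true ones without a boundedness assumption.
4. We obtain an out-of-sample guarantee for the optimized plan, and determine what correlation information can contribute to a valid radius.

### 1.1. Organization

Section 2 describes the model. Section 3 characterizes valid radii, and Section 4 derives the performance guarantee. Section 5 examines the smoothing effect, and Section 6 concludes. Proofs are in the appendices.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$, $[u]_+=\max\{u,0\}$, and $\delta_z$ for the point mass at $z$. The Wasserstein distance of order one is
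$$\mathcal W(\mathbb Q,\mathbb Q')=\sup_{\varphi}\Big\{\int\varphi\,d\mathbb Q-\int\varphi\,d\mathbb Q'\Big\},$$
where $\varphi$ always ranges over 1-Lipschitz functions. The letters $C,c$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Planning and Operations Model

### 2.1. Plans and Uncertain Outputs

Let $\xi$ be a random element describing the wind resources, and let $\xi_1,\dots,\xi_N$ be independent copies. Let $\mathcal X$ be a countable set of plans. Plan $x$ produces an output
$$\zeta(x)=f(x,\xi)\in\mathbb R^k,$$
where $f(x,\cdot)$ is measurable. In Chen et al. (2025), $x$ lists the numbers of turbines at $W$ sites, $k=1$, and $f(x,\xi)=\sum_w a_wx_w\xi_w$. Here $f$ may be nonlinear, as under wake losses or curtailment. The index $x$ may also specify a period or a line.

**Assumption 1.** $\mathbb E|\zeta(x)|<\infty$ for every $x\in\mathcal X$.

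This is our only standing assumption. Let $\mathbb P(x)$ and $\mu(x)$ be the distribution and mean of $\zeta(x)$. Let $\hat{\mathbb P}(x)$ and $\hat\mu(x)$ be their empirical versions. The single-plan error is
$$\omega_N(x)=\mathbb E\,\mathcal W\big(\hat{\mathbb P}(x),\mathbb P(x)\big).$$
For $k=1$, its order is known for every distribution (Bobkov and Ledoux 2019).

### 2.2. Mathematical Formulation

A radius function $\varepsilon$, possibly depending on the data, defines the ambiguity sets
$$\mathcal P(x)=\{\mathbb Q:\mathcal W(\hat{\mathbb P}(x),\mathbb Q)\le\varepsilon(x)\}.$$
Let $y$ denote dispatch and reserve decisions, $F_0$ the first-stage cost, and $h$ the recourse cost. The planner solves
$$\min_{(x,y)\in\mathcal Z}\ J(x,y),\qquad J(x,y)=F_0(x,y)+\sup_{\mathbb Q\in\mathcal P(x)}\mathbb E_{\mathbb Q}\,h(x,y,\cdot).\tag{1}$$

**Definition 1.** A radius function is *valid at level* $\beta$ if
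$$\Pr\{\mathbb P(x)\notin\mathcal P(x)\text{ for some }x\in\mathcal X\}\le\beta.$$
A deterministic function $r:\mathcal X\to(0,\infty)$ is a *mean band at level* $\beta$ if
$$\Pr\{\|\hat\mu(x)-\mu(x)\|_\infty>r(x)\text{ for some }x\in\mathcal X\}\le\beta.$$

For linear outputs, any confidence region for $\mathbb E\xi$ of fixed shape around the sample mean supplies a mean band. Validity appears far more demanding, because the test function in $\mathcal W$ is chosen after seeing both the data and the plan.

## 3. Decision-dependent Wasserstein Ambiguity Sets

We first treat scalar outputs, then vector outputs, and finally the log-concave case.

### 3.1. Characterization of Valid Radius Functions

**Theorem 1.** *Let $k=1$ and $N\ge1$.*

*(i) If $r$ is a mean band at level $\beta$, then*
$$\varepsilon(x)=C\big(r(x)+\omega_N(x)\big)$$
*is valid at level $C\beta$.*

*(ii) If a deterministic radius $\varepsilon>0$ is valid at level $\beta\le1/50$, then it is a mean band at level $\beta$, and $\varepsilon(x)\ge c\,\omega_N(x)$ for every $x$.*

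Theorem 1 separates two sources of error. The term $\omega_N(x)$ is the cost of learning one distribution, and it does not depend on the other plans. The term $r(x)$ is the cost of selection, and it involves only means. Integrating over the level gives the exact order of the worst error.

**Corollary 1.** *For $k=1$,*
$$\mathbb E\sup_x\mathcal W\big(\hat{\mathbb P}(x),\mathbb P(x)\big)\ \asymp\ \mathbb E\sup_x|\hat\mu(x)-\mu(x)|+\sup_x\omega_N(x).$$

For linear outputs, this determines the expected max-sliced distance for every integrable distribution and every set of directions, with no logarithmic gap.

### 3.2. Multi-dimensional Outputs

Network recourse depends on several flows jointly, which calls for $k>1$. Let $\rho_j(x)$ be the expected distance from $f(x,\xi_1)$ to its $j$th nearest neighbor among $f(x,\xi_2),\dots,f(x,\xi_N)$. Define
$$\Lambda_N(x)=\sum_{1\le j\le N/2}j^{-3/2}\rho_j(x).$$

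**Theorem 2.** *Let $k,N\ge1$. If $r$ is a mean band at level $\beta$, then*
$$\varepsilon(x)=C\big(k\,r(x)+\omega_N(x)+\Lambda_N(x)\big)$$
*is valid at level $C\beta$. Moreover, Theorem 1(ii) holds for every $k$.*

The constants do not depend on $k$. The new term concerns one plan at a time and is controlled by that plan's own error.

**Proposition 1.** *For every plan $x$:*

*(i) If $k=1$, then $\Lambda_N(x)\le C\omega_N(x)$.*

*(ii) For every $k$, $\Lambda_N(x)\le C\log(2N)\,\omega_N(x)$.*

*(iii) If $\omega_n(x)\le Kn^{-\alpha}$ for all $n\le N$, where $0\le\alpha<1/2$, then $\Lambda_N(x)\le CKN^{-\alpha}/(1-2\alpha)$.*

Write $\sigma(x)^2=\mathbb E|\zeta(x)-\mu(x)|^2$. For $k\ge3$, Fournier and Guillin (2015, Theorem 1) give $\omega_n(x)\le C_k\sigma(x)n^{-1/k}$, where $C_k$ depends only on $k$. Hence
$$\varepsilon(x)=C_k\big(r(x)+\sigma(x)N^{-1/k}\big)$$
is valid at level $C\beta$ whenever the variances are finite. This is a multi-dimensional version of the variance-based radius of Chen et al. (2025). Its exponent involves the number of outputs rather than the number of sites. The exponent cannot be improved for outputs with a bounded density, since every distribution with $N$ atoms is then at distance at least of order $N^{-1/k}$.

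### 3.3. Log-concave Outputs

Let $\hat\sigma(x)$ be the standard deviation of $\hat{\mathbb P}(x)$.

**Corollary 2.** *Let $k=1$, and suppose each $\zeta(x)$ has a log-concave density.*

*(i) If $r$ is a mean band at level $\beta$, then $Cr$ is valid at level $C\beta$.*

*(ii) If $\kappa\sigma$ is a mean band at level $\beta$ and $\kappa\le c$, then $C\kappa\hat\sigma$ is valid at level $C\beta$.*

In particular, for a standard Gaussian vector $\xi$ and linear outputs, the expected worst error is of order $N^{-1/2}\,\mathbb E\sup_x|x^\top\xi|$ for every $N$ and $\mathcal X$.

**Remark 1.** The order one is essential. For every $p>1$, the analogue of Theorem 1(i) for the Wasserstein distance of order $p$ is false, even for linear outputs of a log-concave vector. Appendix B gives an example.

## 4. Out-of-sample Guarantee

Suppose $h(x,y,\cdot)$ is $L$-Lipschitz for all $(x,y)\in\mathcal Z$. Let $R(x,y)=F_0(x,y)+\mathbb E\,h(x,y,\zeta(x))$ be the true cost.

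**Corollary 3.** *Let $\varepsilon$ be valid at level $\beta$. With probability at least $1-\beta$, every optimal solution $(\hat x,\hat y)$ of (1) satisfies*
$$R(\hat x,\hat y)\le J(\hat x,\hat y)\le\inf_{(x,y)\in\mathcal Z}\{R(x,y)+2L\varepsilon(x)\}.$$

With the radii of Section 3, the optimal value therefore certifies the plan that is actually selected. On the same event, any chance or conditional value-at-risk constraint imposed over $\mathcal P(\hat x)$ holds under the true distribution.

## 5. Value of Variance and Correlation for the Radius

We return to total generation. Let $\xi\in\mathbb R^W$, let $\zeta(x)=x^\top\xi$, and let $\mathcal X$ consist of all nonzero vectors of nonnegative integers. Let $\sigma_w$ and $\hat\sigma_w$ be the true and empirical standard deviations at site $w$. When the covariance matrix $\Sigma$ is positive definite, define the *smoothing factor*
$$S=\max_{x\ge0,\ x\ne0}\frac{(\sum_w\sigma_wx_w)^2}{x^\top\Sigma x}.$$
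It is the largest variance reduction relative to perfectly correlated sites. It equals $W$ for independent sites, and it is at most $1/\varrho$ if all correlations are at least $\varrho>0$.

**Theorem 3.** *Suppose each coordinate of $\xi$ has a log-concave density. Let $\beta\in(0,1)$ and $\ell=\log(2W/\beta)$.*

*(i) If $N\ge C\ell$, then under any dependence between sites the radius*
$$\varepsilon(x)=C\sqrt{\ell/N}\,\sum_w\hat\sigma_wx_w\tag{2}$$
*is valid at level $\beta$.*

*(ii) Let $\varepsilon$ be deterministic, nondecreasing in each $x_w$, and valid at level $1/2$. Then $\varepsilon(x)\ge cN^{-1/2}\sum_w\sigma_wx_w$ for every $x$.*

*(iii) Suppose $\xi$ has a log-concave density. If $N\ge CS\ell$, the radius $\kappa\hat\sigma(x)$ with $\kappa=C\sqrt{S\ell/N}$ is valid at level $\beta$. If all correlations are nonnegative, $N\ge S$, and $\kappa\le c\sqrt{S/N}$, it is not valid at level $1/2$.*

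We draw three conclusions.

I. Correlation information can shrink a valid monotone radius by at most a factor of order $\sqrt\ell$. Radius (2) needs only logarithmically many observations, and it is linear in $x$, so it adds no conic constraint.

II. The fixed-plan calibration of Chen et al. (2025), with $\kappa$ of order $N^{-1/2}$, does not give simultaneous coverage when $S$ is large. The necessary inflation by $\sqrt S$ cancels the reduction in radius at the best-smoothed plan.

III. The number of sites enters the required sample size only logarithmically once $S$ is fixed. Thus part (iii) applies even when the sample covariance matrix is singular.

These statements concern coverage. A covariance term may still be a useful regularizer, as the experiments of Chen et al. (2025) indicate.

## 6. Conclusion

Decision-dependent Wasserstein balls cover all plans once they cover all means and absorb each plan's own error. For scalar outputs this is a complete characterization up to universal constants. For vector outputs, we do not know whether $\Lambda_N$ can always be dropped, or whether the factor $k$ is optimal. Our constants are large, so the results determine the form and order of the radius rather than its numerical value. Serially dependent observations are not covered.

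## Appendix A. Auxiliary Results

Throughout, $\eta_1,\eta_2,\dots$ are independent uniform signs, independent of all other variables. We use the following published results.

**(F1)** (Bednorz and Latała 2014, combined with the majorizing measure theorem; see Talagrand 2021.) For finite $T\subset\mathbb R^D$ there are sets $\mathcal U_n\subset\mathbb R^D$ with at most $2^{2^n}$ elements such that every $t\in T$ has a decomposition $t=a+s$ with
$$\|a\|_1+\sum_{n\ge0}2^{n/2}\min_{u\in\mathcal U_n}\|s-u\|_2\le C\,\mathbb E\max_{t'\in T}\sum_i\eta_it'_i.$$

**(F2)** (Hitczenko 1993.) For $g\ge2$, the norm $K_g(t)=\min_a\{\|a\|_1+\sqrt g\,\|t-a\|_2\}$ satisfies $K_g(t)\le C\|\sum_i\eta_it_i\|_{L^g}$.

**(F3)** (Khintchine–Kahane; de la Peña and Giné 1999, Section 1.3.) If $M=\|\sum_i\eta_iv_i\|$ in a normed space, then $\|M\|_{L^2}\le C\,\mathbb EM$, and $\|M\|_{L^{2g}}\le\sqrt3\,\|M\|_{L^g}$ for $g\ge2$.

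**(F4)** (Montgomery-Smith 1993, Theorem 1.) For i.i.d. vectors $Y_i$ in a normed space and $j\le N$,
$$\Pr\Big\{\Big\|\sum_{i\le j}Y_i\Big\|>10u\Big\}\le3\Pr\Big\{\Big\|\sum_{i\le N}Y_i\Big\|>u\Big\}.$$
Conditioning on the signs and splitting each block of $N$ terms by sign gives, for $b\in\{1,2\}$,
$$\Pr\Big\{\Big\|\sum_{i\le bN}\eta_iY_i\Big\|>20bu\Big\}\le6b\Pr\Big\{\Big\|\sum_{i\le N}Y_i\Big\|>u\Big\}.\tag{3}$$

**(F5)** (Lévy and Hoffmann-Jørgensen; Ledoux and Talagrand 1991, Propositions 2.3 and 6.8.) Let $X=\sum_iX_i$ be a finite sum of independent symmetric vectors in a separable Banach space. Then $\Pr\{\max_i\|X_i\|>u\}\le2\Pr\{\|X\|>u\}$. If $\Pr\{\|X\|>u\}\le1/24$, then $\mathbb E\|X\|\le6u+6\,\mathbb E\max_i\|X_i\|$.

**(F6)** (Lovász and Vempala 2007, Section 5.) Log-concavity is preserved by linear maps and independent sums. A log-concave variable $Z$ with mean zero and variance one has density at most one and satisfies $\Pr\{|Z|>u\}\le e^{1-u}$. Consequently $\|Z\|_{L^4}\le3$, and $\mathbb E|Z-z|\ge1/4$ for every $z$.

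## Appendix B. Proofs in Section 3

The proof chains over plans while rounding each plan's outputs to a few values. After rounding, all test functions take values in one low-dimensional subspace. The rounding error is then bounded using only an independent second sample, which is unaffected by the choice of plan.

Applying (F1) before composing with Lipschitz functions follows Chu and Raginsky (2023). The local radii below come from facility location (Mettu and Plaxton 2003), and Lemma 1(i)–(ii) adapts an estimate of Bădoiu et al. (2005).

### B.1. Rounding a Configuration

A *configuration* is a list $t=(t_1,\dots,t_I)$ of points in $\mathbb R^k$. The norms $\|t\|_1$ and $\|t\|_2$ are entrywise. We write $t_A$ for a sublist and $\varphi(t)=(\varphi(t_i))_i$.

Let $q_m(t)$ be the $\|\cdot\|_2$-distance from $t$ to the set of configurations with at most $m$ distinct points. Thus $q_m$ is 1-Lipschitz. Let $\rho_{ij}$ be the distance from $t_i$ to its $j$th nearest neighbor in the list, with $\rho_{i0}=0$, and put
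$$\Gamma(t)=\sum_{i\le I}\ \sum_{1\le j\le I/2}j^{-3/2}\rho_{ij}.$$
For the $N$ observed outputs of plan $x$, we have $\mathbb E\Gamma=N\Lambda_N(x)$.

For $\tau>0$, let $\lambda_i$ be the least $\lambda>0$ with $\lambda^2\,\#\{l:|t_l-t_i|\le\lambda\}\ge\tau^2$. Put $\theta_i=\lambda_i^2/\tau^2$ and $H(\tau)=\sum_i\theta_i$. Equivalently,
$$\sqrt{\theta_i}=\min_{0\le j<I}\max\{\rho_{ij}/\tau,\ (j+1)^{-1/2}\}.\tag{4}$$
Hence $\theta_i\le1$, and $H$ is continuous and nonincreasing. It tends to the number of distinct points as $\tau\to0$, and to one as $\tau\to\infty$. In particular, if $m>3$ and $q_m(t)>0$, some $\tau$ has $H(\tau)=m/3$.

**Lemma 1.** *For every configuration $t$ and every $\tau>0$:*

*(i) $q_m(t)\le3\tau\sqrt{H(\tau)}$ whenever $m\ge3H(\tau)$.*

*(ii) $\sum_{i\in A}\theta_i\le9q_m(t_A)^2/\tau^2+3m$ for every $A$ and $m$.*

*(iii) $\sum_{n\ge4}2^{n/2}q_{2^n}(t)\le C\,\Gamma(t)$.*

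*Proof.* (i) Scan the points in increasing order of $\lambda_i$. Select $t_i$ unless a selected point already lies within distance $3\lambda_i$. Moving every point to its nearest selected point gives an error of at most $3\tau\sqrt H$.

The closed balls of radius $\lambda_i$ around selected points are disjoint. If $t_l$ lies in the ball of a selected $t_i$, then $\lambda_l>2\lambda_i/3$. Otherwise $l$ would precede $i$, and an earlier selected point would lie within $3\lambda_l+\lambda_i\le3\lambda_i$ of $t_i$. The ball contains at least $\tau^2/\lambda_i^2$ points, so their weights $\theta_l$ sum to at least $4/9$. Thus at most $9H/4$ points are selected.

(ii) Take $m$ optimal centers for $t_A$. Indices at distance at least $\lambda_i/3$ from every center contribute at most $9q_m(t_A)^2/\tau^2$. For a center $z$, let $G=\{i\in A:|t_i-z|<\lambda_i/3\}$. If $G$ is nonempty, let $l$ maximize $\lambda_l$ over $G$. All points of $G$ lie within $2\lambda_l/3$ of $t_l$, so minimality of $\lambda_l$ gives $(2\lambda_l/3)^2\,\#G<\tau^2$. Hence $\sum_{i\in G}\theta_i\le9/4$.

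(iii) Let $j_0=\lfloor I/2\rfloor$. Suppose $1\le j\le j_0$ and $(j+1)^{-1/2}\le v<j^{-1/2}$. By (4), $\sqrt{\theta_i}>v$ implies $\tau<\rho_{ij}/v$. Therefore
$$\int_0^\infty\Big[\theta_i-\frac1{j_0+1}\Big]_+d\tau=\int_{(j_0+1)^{-1/2}}^12v\,\mathrm{Leb}\{\tau:\sqrt{\theta_i}>v\}\,dv\le\sum_{j=1}^{j_0}j^{-3/2}\rho_{ij}.$$
Since $I/(j_0+1)\le2$, summing gives $\int_0^\infty[H-2]_+\,d\tau\le\Gamma(t)$.

For each $n\ge4$ with $q_{2^n}(t)>0$, choose $\tau_n$ with $H(\tau_n)=2^n/3$. Part (i) gives $2^{n/2}q_{2^n}(t)\le\sqrt3\,2^n\tau_n$. Finally,
$$\sum_n2^n\tau_n=\int_0^\infty\sum_{n:\tau<\tau_n}2^n\,d\tau\le\int_0^\infty6H\,\mathbf 1\{H\ge4\}\,d\tau\le12\,\Gamma(t).\qquad\square$$

Now let $I=2N$. Let $e_1,\dots,e_N$ be independent uniform signs, set $e_{N+i}=-e_i$, and put $A=\{i:e_i=-1\}$. Thus $A$ contains one random index from each pair.

**Lemma 2.** *For every fixed configuration $t$ and integer $m\ge1$,*
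$$\Pr\{q_{512m}(t)>27\,q_m(t_A)\}\le e^{-10m}.$$

*Proof.* We may assume $q_{512m}(t)>0$. Choose $\tau$ with $H=512m/3$. The sum $\sum_{i\in A}\theta_i$ has $N$ independent terms in $[0,1]$ and mean $H/2$. By the Chernoff bound, it is at least $H/4$ except with probability $e^{-H/16}\le e^{-10m}$. In that case Lemma 1(ii) gives
$$9q_m(t_A)^2/\tau^2\ge H/4-3m\ge H/9.$$
Lemma 1(i) then gives $q_{512m}(t)\le3\tau\sqrt H\le27\,q_m(t_A)$. $\square$

### B.2. A Tail Comparison for Random Signs

Let $T$ be a finite set of configurations of length $2N$, and let $t_{il}$ be the $l$th coordinate of $t_i$. Define
$$\Delta(t)=\sup_\varphi\langle e,\varphi(t)\rangle,\qquad M=\max_{t\in T}\max_{l\le k}\Big|\sum_{i\le2N}\eta_it_{il}\Big|.$$

**Lemma 3.** *There is a universal $C_0$ such that, for every $u>0$,*
$$\Pr\{\Delta(t)>C_0(ku+\Gamma(t_A))\text{ for some }t\in T\}\le C_0\Pr\{M>u\}.$$

*Proof.* Fix $n_0\ge4$, and put $g=2^{n_0}$ and $B_g=\|M\|_{L^g}$. We first show that, with probability at least $1-e^{-4g}$,
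$$\Delta(t)\le C\big(kB_g+\Gamma(t_A)\big)\quad\text{for all }t\in T.\tag{5}$$

*Step 1: Decomposition.* Regard $T$ as a subset of $\mathbb R^{2Nk}$. Separating the $k$ coordinates shows that the right side of (F1) is at most $CkB_g$. Likewise, (F2) gives $K_g(t)\le CkB_g$ for $t\in T$.

Write $t=a^0+s^0$ as in (F1), and let $u_n\in\mathcal U_n$ be nearest to $s^0$. Then
$$K_g(u_{n_0})\le K_g(t)+\|a^0\|_1+\sqrt g\,\|s^0-u_{n_0}\|_2\le CkB_g.$$
For each $v\in\mathcal U_{n_0}$, fix a minimizer $a(v)$ in the definition of $K_g(v)$. Set
$$a=a^0+a(u_{n_0}),\qquad s=s^0-a(u_{n_0}),\qquad\pi_n=u_n-a(u_{n_0}).$$
For $n\ge n_0$, the configuration $\pi_n$ belongs to a fixed set $\mathcal N_n$ of at most $2^{2^{n+1}}$ elements. We have $t=a+s$ and
$$\|a\|_1+2^{n_0/2}\|s\|_2+\sum_{n\ge n_0}2^{n/2}\|s-\pi_n\|_2\le CkB_g.\tag{6}$$

*Step 2: Rounding.* For each $n\ge n_0$ and each element of $\mathcal N_n$, fix a nearest configuration with at most $2^{n+10}$ distinct points. Let $z_n$ be the one assigned to $\pi_n$, and let $z_{n_0-1}=0$. None of these choices depends on $e$.

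Apply Lemma 2 with $m=2^{n+1}$ to every element of $\mathcal N_n$. Except with probability $e^{-18\cdot2^n}$, every $t\in T$ satisfies
$$\|\pi_n-z_n\|_2\le27\,q_{2^{n+1}}\big((\pi_n)_A\big).\tag{7}$$
Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the numbers $|a_i|$ in decreasing order, followed by zeros. Take $2^n$ optimal centers for $t_A$, and add the points $s_i$ for the $2^n$ largest $|a_i|$. This shows that
$$q_{2^{n+1}}\big((\pi_n)_A\big)\le\|s-\pi_n\|_2+q_{2^n}(t_A)+\Big(\sum_{j>2^n}a_{(j)}^2\Big)^{1/2}.$$
The last term is at most $\sum_{l\ge n}2^{l/2}a_{(2^l)}$, and
$$\sum_{n\ge0}2^{n/2}\sum_{l\ge n}2^{l/2}a_{(2^l)}\le C\sum_{l\ge0}2^la_{(2^l)}\le C\|a\|_1.$$
If (7) holds for all $n\ge n_0$, then (6) and Lemma 1(iii) give
$$\sum_{n\ge n_0}2^{n/2}\|s-z_n\|_2\le C\big(kB_g+\Gamma(t_A)\big).\tag{8}$$
In particular, $z_n\to s$.

*Step 3: Chaining.* For a configuration $z$, let
$$V(z)=\{v\in\mathbb R^{2N}:v_i=v_j\text{ whenever }z_i=z_j\}.$$
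For every $\varphi$, the vector $\varphi(z_n)-\varphi(z_{n-1})$ lies in $V(z_n)+V(z_{n-1})$. This subspace has dimension at most $2^{n+11}$. As $t$ varies, at most $2^{2^{n+2}}$ such subspaces occur.

For a unit vector $v$, Hoeffding's inequality gives $\Pr\{\langle e,v\rangle>y\}\le e^{-y^2/4}$. A $1/2$-net of the unit sphere shows that the projection of $e$ onto a fixed $d$-dimensional subspace has norm above $2y$ with probability at most $5^de^{-y^2/4}$. Hence, except with probability $e^{-5\cdot2^n}$, all projections at level $n$ have norm at most $C2^{n/2}$.

The exceptional probabilities in Steps 2 and 3 sum to at most $e^{-4g}$ over $n\ge n_0$. Outside these events, using $\sum_ie_i=0$,
$$\langle e,\varphi(t)\rangle\le\|a\|_1+\sum_{n\ge n_0}\langle e,\varphi(z_n)-\varphi(z_{n-1})\rangle\le\|a\|_1+C\sum_{n\ge n_0}2^{n/2}\|z_n-z_{n-1}\|_2.$$
Now (6) and (8) prove (5).

*Step 4: From moments to tails.* If $B_g>0$, the Paley–Zygmund inequality for $M^g$ and (F3) give
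$$\Pr\{M>B_g/2\}\ge(1-2^{-g})^2\,3^{-g}\ge e^{-2g}.$$
There are three cases.

- If $B_{16}>2u$, then $\Pr\{M>u\}\ge e^{-32}$, and the lemma is trivial for $C_0\ge e^{32}$.
- If $B_g\le2u<B_{2g}$ for some power of two $g\ge16$, then $\Pr\{M>u\}\ge e^{-4g}$, and (5) proves the lemma.
- Otherwise $B_g\le2u$ for all such $g$. Letting $g\to\infty$ in (5) shows that the left side is zero. $\square$

### B.3. Proof of Theorem 2

*Sufficiency.* By monotone convergence, we may assume that $\mathcal X$ is finite. Replacing $\zeta(x)$ by $(\zeta(x)-\mu(x))/r(x)$, we may assume $\mu=0$ and $r=1$.

Draw an independent second sample $\xi_{N+1},\dots,\xi_{2N}$. Let $t(x)=(f(x,\xi_i))_{i\le2N}$, let $t'(x)$ be its second half, and let $\hat{\mathbb P}'(x)$ be the empirical distribution of that half. Put $K=40C_0+4$, and let $\mathcal E$ be the event that some plan satisfies
$$\mathcal W(\hat{\mathbb P}(x),\mathbb P(x))>K\big(k+\omega_N(x)+\Lambda_N(x)\big).$$
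On $\mathcal E$, choose the first such plan. It depends only on the first sample. By Markov's inequality, with conditional probability at least $1/2$ it satisfies
$$\mathcal W(\hat{\mathbb P}'(x),\mathbb P(x))\le4\omega_N(x)\quad\text{and}\quad\Gamma(t'(x))\le4N\Lambda_N(x).$$
The triangle inequality now gives
$$\Pr(\mathcal E)\le2\Pr\big\{N\,\mathcal W(\hat{\mathbb P}(x),\hat{\mathbb P}'(x))>C_0\big(40Nk+\Gamma(t'(x))\big)\text{ for some }x\big\}.$$

Exchanging $\xi_i$ and $\xi_{N+i}$ for any set of indices preserves the joint distribution. The last probability therefore equals
$$\Pr\big\{\Delta(t(x))>C_0\big(40Nk+\Gamma(t(x)_A)\big)\text{ for some }x\big\}.$$
Apply Lemma 3 conditionally on both samples, with $u=40N$. Then apply (3) to $Y_i=(f(x,\xi_i))_{x\in\mathcal X}$ in the maximum norm. We obtain
$$\Pr(\mathcal E)\le2C_0\Pr\{M>40N\}\le24C_0\beta.$$

*Necessity.* Since $|\hat\mu(x)-\mu(x)|\le\mathcal W(\hat{\mathbb P}(x),\mathbb P(x))$, a valid deterministic radius is a mean band.

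Fix $x$, and write $\varepsilon=\varepsilon(x)$ and $Y_i=f(x,\xi_i)-\mu(x)$. By (3) and (F5),
$$\Pr\{\max_{i\le N}|Y_i|>20N\varepsilon\}\le12\beta.$$
As $13\beta<1$, some outcome has both $\max_i|Y_i|\le20N\varepsilon$ and Wasserstein error at most $\varepsilon$. Testing that outcome with $z\mapsto[|z-\mu(x)|-20N\varepsilon]_+$ gives $\mathbb E[|Y_1|-20N\varepsilon]_+\le\varepsilon$. Hence $\mathbb E\max_{i\le N}|Y_i|\le21N\varepsilon$.

Apply (F5) to $X_i=\delta_{Y_i}-\delta_{Y_{N+i}}$ in the norm dual to the Lipschitz seminorm. Here $\|X_i\|=|Y_i-Y_{N+i}|$, and $\Pr\{\|X\|>2N\varepsilon\}\le2\beta\le1/24$. With Jensen's inequality, this gives $N\omega_N(x)\le\mathbb E\|X\|\le CN\varepsilon$. $\square$

### B.4. Proof of Proposition 1

Let $t$ be the configuration of the $N$ observed outputs of plan $x$, with $\mu(x)$ subtracted.

(i) Sort the points, and fix $j\le N/2$. Each point is an endpoint of a window of $j+1$ consecutive points, and the length of that window bounds $\rho_{ij}$. Each window is used at most twice. The gap after the $l$th point lies in at most $\min\{j,l,N-l\}$ windows. Since $\sum_jj^{-3/2}\min\{j,l\}\le4\sqrt l$,
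$$\Gamma(t)\le8\int_{\mathbb R}\sqrt{N\min\{\hat F,1-\hat F\}}\,dz,$$
where $\hat F$ is the empirical distribution function.

Let $F$ be the true distribution function and $v=NF(1-F)$. A nonnegative integer variable $B$ satisfies $\mathbb E\sqrt B\le\min\{\mathbb EB,\sqrt{\mathbb EB}\}$. So the integrand has expectation at most $2\min\{v,\sqrt v\}$.

The variable $N(\hat F-F)$ has variance $v$ and fourth moment at most $v+3v^2$. Hölder's inequality gives
$$N\,\mathbb E|\hat F-F|\ge v/\sqrt{1+3v}\ge\tfrac12\min\{v,\sqrt v\}.$$
Since $\omega_N=\int\mathbb E|\hat F-F|\,dz$, we conclude that $\Lambda_N\le32\,\omega_N$.

(ii) Put $\Psi(t)=\mathbb E_\eta\sup_{\varphi(0)=0}\sum_i\eta_i\varphi(t_i)$. Linear test functions and (F3) give
$$\|t\|_2\le C\,\mathbb E_\eta\Big|\sum_i\eta_it_i\Big|\le C\Psi(t).\tag{9}$$
We claim that, for $1\le j\le N/2$,
$$\sum_i\rho_{ij}\le C\sqrt j\,\Psi(t).\tag{10}$$

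Discard indices with $\rho_{ij}=0$. Let $n_i(R)$ count all points of $t$ in the open ball of radius $R$ around $t_i$, so that $n_i(\rho_{ij})\le j$. Let $R_i$ be the first of $\rho_{ij},\rho_{ij}/4,\rho_{ij}/16,\dots$ for which $n_i(R_i/4)\ge n_i(R_i)/256$. It exists because the counts are at least one. Each unsuccessful step divides the count by more than $4^4$, so
$$\rho_{ij}\le\big(j/n_i(R_i)\big)^{1/4}R_i.\tag{11}$$

For a power of two $\nu\le j$, let $G_\nu=\{i:\nu\le n_i(R_i)<2\nu\}$. Scan $G_\nu$ in decreasing order of $R_i$, and greedily select disjoint open balls of radius $R_i/2$. Every $i\in G_\nu$ satisfies $|t_i-t_l|<R_l$ for some selected $l$ with $R_l\ge R_i$. Therefore
$$\sum_{i\in G_\nu}R_i\le2\nu\sum_{l\text{ selected}}R_l.\tag{12}$$

The functions $\psi_l(z)=[R_l/2-|z-t_l|]_+$ are positive on disjoint balls, so every signed sum $\varphi$ of them is 1-Lipschitz. Each $\psi_l$ is at least $R_l/4$ at no fewer than $\nu/256$ points. Give $\psi_l$ the sign of $\sum_i\eta_i\psi_l(t_i)$. By (F3),
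$$\mathbb E_\eta\sum_i\eta_i\varphi(t_i)\ge c\sqrt\nu\sum_lR_l.$$
If $\psi_l(0)>0$, at least $N-j\ge N/2$ points have norm at least $R_l/2$. Hence $|\varphi(0)|\le\sqrt{2/N}\,\|t\|_2$, and subtracting $\varphi(0)$ changes the last expectation by at most $\sqrt2\,\|t\|_2$. By (9), $\sqrt\nu\sum_lR_l\le C\Psi(t)$.

Combining this with (11) and (12) gives $\sum_{i\in G_\nu}\rho_{ij}\le C(j\nu)^{1/4}\Psi(t)$. Summing over $\nu$ proves (10). Thus $\Gamma(t)\le C\log(2N)\Psi(t)$.

Finally, center $\varphi$ and use the standard inequality $\mathbb E\|\sum\eta_iX_i\|\le2\,\mathbb E\|\sum X_i\|$ for independent centered vectors. This gives
$$\mathbb E\Psi(t)\le2N\omega_N+\sqrt N\,\mathbb E|t_1|.$$
The same inequality and (9) give $\sqrt N\,\mathbb E|t_1|\le\mathbb E\|t\|_2\le C\,\mathbb E|\sum_it_i|\le CN\omega_N$. Part (ii) follows.

(iii) Fix $j\le N/2$, and let $n=\lfloor N/(2j)\rfloor\ge N/(4j)$. Choose $n$ of the points $t_2,\dots,t_N$ uniformly at random. They include one of the $j-1$ nearest neighbors of $t_1$ with probability at most $n(j-1)/(N-1)\le1/2$. Hence
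$$\rho_j(x)\le2\,\mathbb E\min_{2\le i\le n+1}|t_1-t_i|\le2\,\omega_n(x)\le2K(4j/N)^\alpha.$$
The middle inequality uses the distance to the $n$ points as a test function. Multiply by $j^{-3/2}$ and sum. $\square$

### B.5. Remaining Statements

*Proof of Theorem 1.* Combine Theorem 2 with Proposition 1(i). $\square$

*Proof of Corollary 1.* Each term on the right is at most the left side. For the reverse inequality, let $\bar\omega=\sup_x\omega_N(x)$ and apply Theorem 1(i) with $r\equiv u$:
$$\Pr\Big\{\sup_x\mathcal W(\hat{\mathbb P}(x),\mathbb P(x))>C(u+\bar\omega)\Big\}\le C\Pr\Big\{\sup_x|\hat\mu(x)-\mu(x)|>u\Big\}.$$
Integrate over $u>0$. $\square$

*Proof of Corollary 2.* For any scalar output, Markov's inequality for the fourth moment gives
$$\omega_N(x)\le N^{-1/2}\int\sqrt{F(1-F)}\,dz\le4N^{-1/2}\|\zeta(x)-\mu(x)\|_{L^4}.\tag{13}$$
By (F6), this is at most $12\sigma(x)/\sqrt N$. We may assume $\beta<1/2$. Applying (F6) to the standardized sample mean shows that every mean band has $r(x)\ge\sigma(x)/(4\sqrt N)$. Theorem 1 now proves (i).

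For (ii), test with $z\mapsto|z-\hat\mu(x)|$ and use (F6):
$$\hat\sigma(x)\ge\int|z-\hat\mu(x)|\,\hat{\mathbb P}(x)(dz)\ge\frac{\sigma(x)}4-\mathcal W(\hat{\mathbb P}(x),\mathbb P(x)).\tag{14}$$
If $\kappa$ is small enough, the coverage event in (i) gives $\hat\sigma(x)\ge\sigma(x)/8$ for all $x$. $\square$

*Example for Remark 1.* Take $W=\lceil e^N\rceil$ independent standard exponential resources, and let the plans be the unit vectors. By the Chernoff bound, $r\equiv4$ is a mean band at level $We^{-(4-\log5)N}$, which tends to zero. Each plan's expected error of order $p$ is at most $2c_p$, where $c_p$ is the $L^p$ norm of a standard exponential variable.

With probability tending to one, some coordinate of the first observation exceeds $N/2$. By the triangle inequality with $\delta_0$, the corresponding error of order $p$ is at least $N^{1-1/p}/2-c_p$. This tends to infinity. $\square$

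## Appendix C. Proofs in Sections 4 and 5

*Proof of Corollary 3.* On the coverage event, $\mathbb P(x)\in\mathcal P(x)$ for all $x$, so $R\le J$. Every member of $\mathcal P(x)$ is within $2\varepsilon(x)$ of $\mathbb P(x)$, so $J\le R+2L\varepsilon$. Optimality of $(\hat x,\hat y)$ gives the claim. $\square$

*Proof of Theorem 3.* Let $Z_{iw}$ be the standardized $i$th observation at site $w$, and put $U_w=N^{-1/2}\sum_iZ_{iw}$.

(i) By (F6), Bernstein's inequality, and a union bound, $\max_w|U_w|\le C\sqrt\ell$ except with probability $\beta/C'$. Here $C'$ is the constant of Theorem 1, and we use $N\ge C\ell$. Thus $C\sqrt{\ell/N}\sum_w\sigma_wx_w$ is a mean band at level $\beta/C'$. By (13) and Minkowski's inequality, $\omega_N(x)\le12N^{-1/2}\sum_w\sigma_wx_w$. Theorem 1 gives, with probability at least $1-\beta$,
$$\mathcal W(\hat{\mathbb P}(x),\mathbb P(x))\le C\sqrt{\ell/N}\sum_w\sigma_wx_w\quad\text{for all }x.\tag{15}$$
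On this event, (14) applied to unit vectors gives $\hat\sigma_w\ge\sigma_w/8$ for all $w$. This proves (i).

(ii) Let $\chi(u)=\min\{[u]_+,1\}$, and let $p_w\ge0$ sum to one. By (F6), $\Pr\{|U_w|<1/20\}\le1/10$. By Markov's inequality, with probability at least $4/5$ the sites with $|U_w|\ge1/20$ have total weight at least $1/2$. One of the two signs then satisfies
$$\sum_wp_w(\pm U_w)\,\chi(\pm U_w)\ge1/1600.\tag{16}$$

Given $x$, take $p_w$ proportional to $\sigma_wx_w$. Obtain $x'\le x$ by keeping only the sites where $U_w$ has this sign. Then
$$|\hat\mu(x')-\mu(x')|\ge\frac{\sum_w\sigma_wx_w}{1600\sqrt N}.$$
This event intersects the coverage event, so the right side is at most $\varepsilon(x')\le\varepsilon(x)$.

(iii) The right side of (15) is at most $C\sqrt{S\ell/N}\,\sigma(x)$. For $N\ge CS\ell$, inequality (14) then gives $\hat\sigma(x)\ge\sigma(x)/8$. This proves validity.

For the lower bound, let $x^*$ attain $S$, scaled so that the numbers $p_w=\sigma_wx_w^*$ sum to one. Then $x^{*\top}\Sigma x^*=1/S$. Put $x_w^\pm=x_w^*\chi(\pm U_w)$. By exchangeability of the observations,
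$$\mathbb E\,\hat\sigma(x^\pm)^2\le\mathbb E\Big(\sum_wp_w\chi(\pm U_w)Z_{1w}\Big)^2.$$
Replace $U_w$ by $U_w-Z_{1w}/\sqrt N$. This changes the sum by at most $N^{-1/2}\sum_wp_wZ_{1w}^2$, which has $L^2$ norm at most $9/\sqrt N$.

The new coefficients are independent of the first observation and lie in $[0,p_w]$. Since correlations are nonnegative, the new sum has second moment at most $1/S$. For $N\ge S$, it follows that $\mathbb E\,\hat\sigma(x^\pm)^2\le100/S$. Both $\hat\sigma(x^+)$ and $\hat\sigma(x^-)$ are therefore at most $40/\sqrt S$ with probability at least $7/8$.

Together with (16), this shows that with probability greater than $1/2$ one of the two vectors satisfies
$$|\hat\mu(x^\pm)-\mu(x^\pm)|\ge\frac1{1600\sqrt N}>\kappa\,\hat\sigma(x^\pm),$$
provided $\kappa\le c\sqrt{S/N}$. The strict inequality persists at a nearby nonnegative rational vector. By homogeneity it holds at a plan in $\mathcal X$, where coverage fails. $\square$
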